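# When do derivatives complete a market? A necessary and sufficient condition, and equilibrium under relative performance concerns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many derivatives with given bounded payoffs are added to a market that has locally bounded prices and an equivalent local martingale measure. The filtration is arbitrary. We give a necessary and sufficient condition for some martingale measure to price the derivatives so that the enlarged market is complete, and we show that a generic measure then does so. The condition is a local form of Hall's marriage condition. In a Brownian filtration it says that, until maturity, the dimension of the set of arbitrage-free prices is at least the number of unspanned risk factors. For bounded payoffs this decides the empty-or-dense alternative of Kramkov and Pulido.

We then consider the Brownian equilibrium model of Bielagk, Lionnet and dos Reis, with several external factors, path-dependent data, and strictly convex $C^1$ drivers of quadratic growth. If the condition fails, no equilibrium is complete. If it holds, a complete equilibrium exists for a dense $G_\delta$ set of bounded endowments. This completion is fragile. It fails for a dense set of endowments, and for generic ones each agent's derivative position is almost surely non-integrable on every time interval, although her risk depends continuously on the endowments.

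## 1 Introduction

A derivative is introduced so that a risk which could not be hedged becomes tradable. Whether this succeeds is not written in the contract. The issuer fixes the payoff, but agents hedge with the price process, and that depends on their endowments and preferences. A weather option whose price stands still for a week offers no hedge during that week.

Bielagk, Lionnet and dos Reis [BLR] price such a derivative in equilibrium. Their agents trade an exogenous stock, use convex dynamic risk measures, and compare their gains with those of their peers. The theory assumes that the derivative completes the market. This is verified for entropic agents, a Black–Scholes stock, one external factor and a smooth Markovian payoff that is strictly monotone in that factor. Non-Markovian data are left for future research.

Two methods are known for proving completeness in a specified economy, and both need a diffusion structure. One uses monotonicity in a single unspanned factor [RT, HM, HPR, BLR]. The other uses analyticity in time and a non-degeneracy condition [AR, HMT, RH, KPr, DO, Sch]. For a single asset, [ESX] obtains non-degenerate volatility from backward uniqueness instead. The extension to jumps is posed as a challenge in [DO].

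On finite event trees there is also a structural answer: Magill and Shafer [MS] characterize the asset structures that are complete for generic endowments. The closest result in continuous time is due to Kramkov and Pulido [KP]. For given payoffs, no stock and any filtration, they prove that the measures which make the market complete form either an empty or a dense set. Their theorem does not say which case occurs, and we know of no earlier criterion that does. This paper supplies one.

**Methodology and content of the paper.** Let $L_t$ be the space of directions in which the arbitrage-free prices of the derivatives can differ at time $t$. Every price process stays in an affine space parallel to $L_t$. We prove that this is the only obstruction: if *any* bounded semimartingale in that affine space spans the risks left by the stock, then a true price process does too. The proof is by duality. Changing the measure after time $t$ moves the time-$t$ price in any direction of $L_t$, and this determines all linear relations that the volatilities can satisfy. The last step, from ranks to genericity, follows the idea of [KP]. Rado's theorem turns the result into an explicit condition.

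For equilibria, analytic dependence on the endowments is not available, since the drivers are only $C^1$. We use convexity instead, steering the price by a small random supply of the derivatives.

**Findings.** Here *generic* means on a set containing a dense $G_\delta$ for the supremum norm.

1. For bounded payoffs, a locally bounded stock and any filtration, completion is possible if and only if the filtration has finite multiplicity and any $j$ local shocks can lead to $j$ linearly independent price vectors. Completion is then generic (Theorem 3.2).
2. In the Brownian model of Section 2.2, with $d$ external factors, a complete equilibrium exists for generic endowments if $\dim L_t\ge d$ for all $t<T$. Otherwise it exists for none (Theorem 4.4). For instance, $d$ digital options on a *single* factor generically complete the market for all $d$ factors.
3. In the same model, no finite family of derivatives works for all endowments. When $\dim L_t\geq d$ for all $t<T$, derivative positions generically explode on every time interval. So do stock positions if there are exactly $d$ derivatives (Theorem 5.1).

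The third finding is related to the observation in [BLR] that stock positions blow up, unnoticed by the risk measures, as the concern rates tend to one; see also [CMV]. Here the concern rates are fixed and may be zero.

**Organization of the paper.** Section 2 describes the market and the agents. Section 3 proves the criterion, Section 4 treats equilibria and Section 5 their fragility. Section 6 gives examples and Section 7 concludes. The published results we use are stated as (F1)–(F5) in Appendix A.

## 2 The model

### 2.1 The market

The space $(\Omega,\mathcal F_T,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ satisfies the usual conditions, $\mathcal F_0$ is trivial, and the interest rate is zero.

**Assumption 2.1 (Standing assumption).** The stock $S$ is a locally bounded $\mathbb R^k$-valued semimartingale, where $k=0$ is allowed. The set $\mathcal Q$ of equivalent measures under which $S$ is a local martingale is non-empty. The payoff $H^D$ of the derivatives is a bounded $\mathbb R^m$-valued random variable.

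A local martingale has the *representation property* if every local martingale is a constant plus a vector stochastic integral with respect to it.

**Definition 2.2.** For $\mathbb Q\in\mathcal Q$ put $B^{\mathbb Q}_t=\mathbb E^{\mathbb Q}[H^D|\mathcal F_t]$. We call $\mathbb Q$ *completing* if $(S,B^{\mathbb Q})$ has the representation property under $\mathbb Q$.

#### The arbitrage-free prices

Let $L_t$ be the pointwise span (Lemma A.1) of the vectors $B^{\mathbb Q}_t-B^{\mathbb Q'}_t$, for $\mathbb Q,\mathbb Q'\in\mathcal Q$. Thus $B^{\mathbb Q}_t+L_t$ is the affine hull of the arbitrage-free prices at time $t$.

Fix $\mathbb Q\in\mathcal Q$. For $\eta\in L^\infty$ write
$$\eta_t=\mathbb E^{\mathbb Q}[\eta|\mathcal F_t],\qquad C^\eta_t=\mathbb E^{\mathbb Q}[(\eta-\eta_t)H^D|\mathcal F_t].$$
Let $\mathcal N$ be the closed subspace of those $\eta\in L^\infty$ for which $(\eta_tS_t)$ is a $\mathbb Q$-local martingale. If $\eta\in\mathcal N$ and $F\in\mathcal F_t$, then $1_F(\eta-\eta_t)\in\mathcal N$. The set
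$$\mathcal D=\{\eta\in\mathcal N:\ \mathbb E^{\mathbb Q}\eta=1,\ \operatorname{ess\,inf}\eta>0\}$$
is a Baire space, and $\eta\mathbb Q\in\mathcal Q$ for $\eta\in\mathcal D$.

**Lemma 2.3.** *For a bounded $\mathcal F_t$-measurable vector $p$, the following are equivalent:*

- *(a) $p\perp L_t$;*
- *(b) $p\cdot C^\eta_t=0$ for every $\eta\in\mathcal N$;*
- *(c) there is an integrand $\phi$ with $p\cdot(B^{\mathbb Q}_s-B^{\mathbb Q}_t)=\int_t^s\phi\,dS$ for all $s\ge t$.*

*Moreover, $L$ has an adapted, decreasing, right-continuous version. It contains $B^{\mathbb Q}_t-B^{\mathbb Q'}_t$ for all $t$ simultaneously.*

*Proof.* (a)⇒(b). For small $x$ the measure $\mathbb Q'=(1+x(\eta-\eta_t))\mathbb Q$ is in $\mathcal Q$, and $B^{\mathbb Q'}_t-B^{\mathbb Q}_t=xC^\eta_t$.

(b)⇒(c). The variable $K=p\cdot(H^D-B^{\mathbb Q}_t)$ satisfies $\mathbb E^{\mathbb Q}[\eta K]=\mathbb E^{\mathbb Q}[p\cdot C^\eta_t]=0$ for $\eta\in\mathcal N$. The space $\mathcal N$ is the annihilator of the gains $h\cdot(S_{\tau'}-S_\tau)$, where $\tau\le\tau'$ are stopping times, $S^{\tau'}$ is bounded, and $h$ is bounded and $\mathcal F_\tau$-measurable. By Hahn–Banach, $K$ is an $L^1(\mathbb Q)$-limit of sums of such gains. Now apply (F2).

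(c)⇒(a). By (F2), the bounded integral in (c) is a martingale under every $\mathbb Q'\in\mathcal Q$. Hence $p\cdot B^{\mathbb Q'}_s=p\cdot B^{\mathbb Q}_s$ for all $s\ge t$.

The last identity also gives $L_s\subset L_t$ a.s. for $s\geq t$. For $t<T$, replace $L_t$ by the union of the $L_s$ over rational $s>t$. This space is $\mathcal F_t$-measurable and a.s. contained in the old one. By right-continuity of prices it contains $B^{\mathbb Q}_t-B^{\mathbb Q'}_t$, so it is the required version. ∎

We write $\Pi_t$ for the orthogonal projection onto $L_t$. This process is piecewise constant with at most $m$ jumps, and $\Pi_T=0$.

### 2.2 Preferences, risk minimization and equilibrium

Sections 4 and 5 concern the following multi-factor version of the model of [BLR]. There are $N\ge2$ agents. Agent $a$ has a bounded endowment $H^a$, a concern rate $\lambda^a$ and a driver $g^a$. An *economy* is a point $H=(H^a)\in(L^\infty)^N$; all other data are fixed.

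**Assumption 2.4.**

1. The filtration is generated by a Brownian motion $W=(W^S,W^R)$ in $\mathbb R\times\mathbb R^d$, with $d\ge1$. There is one stock, $dS=\sigma^SS(\theta^Sdt+dW^S)$ with $S_0>0$, where $\theta^S$ and $\sigma^S>0$ are bounded and predictable.
2. Each $\lambda^a$ is in $[0,1]$, and $\prod_a\lambda^a<1$.
3. Each $g^a:[0,T]\times\mathbb R^{1+d}\to\mathbb R$ is continuous, and is strictly convex and $C^1$ in $z$. For some $C>0$, $C^{-1}|z|^2-C\le g^a(t,z)\le C(1+|z|^2)$.

The conjugates $f^a(t,\vartheta)=\sup_z\{-\vartheta\cdot z-g^a(t,z)\}$ also have the properties in 3. The gradients of all these functions grow at most linearly.

For $\vartheta\in\mathcal H_{\rm BMO}$, let $\mathbb P^\vartheta$ have density $\mathcal E(-\int\vartheta\cdot dW)_T$, and put $W^\vartheta=W+\int\vartheta\,dt$. For $\xi$ with moments of all orders, agent $a$'s risk is
$$\rho^a(\xi)=\sup_{\vartheta\in\mathcal H_{\rm BMO}}\mathbb E^\vartheta\Big[-\xi-\int_0^Tf^a(t,\vartheta_t)\,dt\Big]\in(-\infty,\infty].$$
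For bounded $\xi$ this is the initial value of the BSDE with driver $g^a$ and terminal value $-\xi$ [BEK].

A *market price of risk* is a process $\theta=(\theta^S,\theta^R)\in\mathcal H_{\rm BMO}$ with the given first component. It defines prices $B=B^{\mathbb P^\theta}$, with
$$dB=\kappa\,dW^\theta,\qquad \kappa=(\kappa^S,\kappa^R)\in\mathbb R^m\times\mathbb R^{m\times d}.$$
The measure $\mathbb P^\theta$ is completing exactly when $\operatorname{rank}\kappa^R=d$ for $\mathbb P\otimes dt$-a.e. $(\omega,t)$.

A predictable strategy $\pi=(\pi^1,\pi^2)\in\mathbb R\times\mathbb R^m$ in the stock and the derivatives has *exposure* $v=(\pi^1\sigma^SS,0)+\kappa^\top\pi^2$ and gains $V=\int v\cdot dW^\theta$. It is *admissible* if $v\in\mathcal H_{\rm BMO}$. With $\tilde\lambda^a=\lambda^a/(N-1)$, agent $a$ minimizes
$$\rho^a\Big(H^a+V^a_T-\tilde\lambda^a\sum_{b\ne a}V^b_T\Big).$$

**Definition 2.5.** An *equilibrium* is a market price of risk $\theta$ together with admissible strategies that form a Nash equilibrium and satisfy $\sum_a\pi^{a,2}=0$. It is *complete* if $\mathbb P^\theta$ is completing.

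## 3 The completion criterion

In this section only Assumption 2.1 is in force. We fix $\mathbb Q\in\mathcal Q$ and write $B=B^{\mathbb Q}$. Martingales and compensators refer to $\mathbb Q$ unless stated otherwise.

### 3.1 Local shocks

The filtration has *finite multiplicity* if some bounded $\mathbb R^n$-valued martingale $M$ has the representation property. Given such an $M$, put $A=\operatorname{tr}\langle M\rangle$ and let $\mu=\mathbb Q\otimes dA$ on the predictable sets. Write
$$d\langle M\rangle=c\,dA,\qquad d\langle M^c\rangle=c^0dA,$$
and let $\nu_t(dx)\,dA_t$ be the compensator of the jump measure of $M$.

There are two kinds of *shocks* at $(\omega,t)$.

- The *possible jumps* $x$ are the points of the support of $\nu_t$. We add $x=0$ unless a jump is certain, that is, unless $\nu_t(\mathbb R^n)\Delta A_t=1$.
- The *diffusive directions* $b$ are the elements of a basis of the range of $c^0_t$.

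A locally bounded semimartingale decomposes as $U=U_0+\int u\,dM+D$, with $D$ predictable of finite variation. Put $\bar U=U_-+\Delta D$, so that $U=\bar U+u\Delta M$. Its value after the jump $x$ and its volatility in the direction $b$ are
$$U[x]=\bar U+ux,\qquad U\langle b\rangle=ub.$$

The next lemma is essentially classical; we include its short proof.

**Lemma 3.1.** *The following hold $\mu$-a.e.*

- *(a) For given scalar $U,U'$ and all shocks, $(UU')[x]=U[x]U'[x]$ and $(UU')\langle b\rangle=U_-U'\langle b\rangle+U'_-U\langle b\rangle$.*
- *(b) The vectors $(1,x)$ and $(0,b)$ form a basis of $\mathbb R\times\operatorname{range}c$. In particular there are exactly $r:=1+\operatorname{rank}c$ shocks.*

*Proof.* (a) The predictable polynomial $F_t(x)=(UU')_t[x]-U_t[x]U'_t[x]$ vanishes at $x=\Delta M_t$ for all $t$. By compensation and continuity in $x$, it vanishes on the support of $\nu_t$. Also $1_{\{F(0)\ne0\}}\le1_{\{\Delta M\neq0\}}$. Taking predictable projections shows that $F(0)=0$ unless a jump is certain. The second rule follows from Itô's product formula for the continuous martingale parts.

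(b) By (a), for every polynomial $P$ we have $P(M)[x]=P(M_-+x)$ and $P(M)\langle b\rangle=\nabla P(M_-)\cdot b$. A finite relation $\sum_xa_x(1,x)+(0,b')=0$, with $b'\in\operatorname{range}c^0$, therefore gives
$$\sum_xa_xP(M_-+x)+\nabla P(M_-)\cdot b'=0\quad\text{for all }P.$$
This forces $a_x=0$ and $b'=0$, so the vectors are independent.

Their span contains $(1,0)$: either $0$ is a possible jump, or $\Delta A_t\int(1,x)\,\nu_t(dx)=(1,0)$. It is all of $\mathbb R\times\operatorname{range}c$ because $c=c^0+\int xx^\top\nu(dx)$. ∎

By (a), $\Pi[x]$ is an orthogonal projection. Call its range $L[x]$. To each shock we attach a set of price vectors for the bond, the stock and the derivatives:
$$\mathcal P_x=\{(1,S[x],B[x]+y):y\in L[x]\},\qquad \mathcal P_b=\{(0,S\langle b\rangle,B\langle b\rangle+y):y\in L_-\}.$$

> **Hall's condition.** For $\mu$-a.e. $(\omega,t)$ and every $j$, any $j$ of the sets $\mathcal P_x,\mathcal P_b$ together span a space of dimension at least $j$.

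### 3.2 The main result

A *formal price* is a bounded semimartingale $X$ with $X_t\in B_t+L_t$ for all $t$. It need not be free of arbitrage. We say that $X$ *spans* if the martingale part of $(S,X)$ has the representation property.

**Theorem 3.2.** *Under Assumption 2.1, for any $\mathbb Q\in\mathcal Q$, the following are equivalent.*

- *(i) Some measure in $\mathcal Q$ is completing.*
- *(ii) Some formal price spans.*
- *(iii) The filtration has finite multiplicity and Hall's condition holds for one, and then every, choice of $M$.*
- *(iv) The measure $\eta\mathbb Q$ is completing for generic $\eta\in\mathcal D$.*

For $U$ as in Section 3.1, define the matrix
$$\Sigma(U)=[\,\bar U,\ uc\,].$$
It is linear in $U$. By Lemma 3.1(b), its rank is that of the family of $r$ vectors $U[x],U\langle b\rangle$. The martingale $\int u\,dM$ has the representation property exactly when $\operatorname{rank}(uc)=\operatorname{rank}c$ a.e.; this follows from (F1), see also [KP, Lemma 3.5]. Hence
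$$X\text{ spans}\iff\operatorname{rank}\Sigma(1,S,X)=r\quad\mu\text{-a.e.}\tag{3.1}$$

For $\eta\in\mathcal N$, consider the locally bounded local martingale
$$U^\eta_t=\big(\eta_t,\ \eta_tS_t,\ \mathbb E^{\mathbb Q}[\eta H^D|\mathcal F_t]\big).$$
If $\eta\in\mathcal D$, then $U^\eta_t=\eta_t(1,S_t,B^{\eta\mathbb Q}_t)$. The following proposition is the key step.

**Proposition 3.3.** *Assume finite multiplicity, and let $\mathcal W$ be the pointwise span of the matrices $\Sigma(U^\eta)$, $\eta\in\mathcal N$. Then $\Sigma(1,S,X)\in\mathcal W$ $\mu$-a.e. for every formal price $X$.*

*Proof.* Since $U^1=(1,S,B)$, it suffices to treat $\Sigma(0,0,X-B)$. Let $[\alpha,\beta]$ be a bounded predictable matrix that is a.e. orthogonal to each $\Sigma(U^\eta)$. By Lemma A.1(a), we must show that it is orthogonal to $\Sigma(0,0,X-B)$.

Put $Y=\int\alpha\,dA+\int\beta\,dM$, and let $Y^D$ denote its last $m$ components. The process $Y$ is locally bounded and $\sup_t|Y_t|$ is integrable. For scalar semimartingales write
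$$U\circ Y=\int U_-\,dY+[U,Y].$$
For vectors and matrices we sum over components as in the ordinary product. Itô's formula gives $(UU')\circ Y=U\circ(U'\circ Y)$. By (F3), for a locally bounded vector $U$,
$$U\circ Y-\int\big\langle[\alpha,\beta],\Sigma(U)\big\rangle\,dA\quad\text{is a local martingale.}\tag{3.2}$$

▷ *$Y^D$ is orthogonal to $L$.* By (3.2), for every $\eta\in\mathcal N$ the process
$$U^\eta\cdot Y=U^\eta\circ Y+\int Y_-\cdot dU^\eta$$
is a local martingale. Fix $t$ and $F\in\mathcal F_t$, and apply this to $\eta'=1_F(\eta-\eta_t)$. For $s\le t$,
$$U^{\eta'}_s=\big(0,\,0,\,\mathbb E^{\mathbb Q}[1_FC^\eta_t|\mathcal F_s]\big).$$
This is bounded, so $U^{\eta'}\cdot Y$ is a true martingale on $[0,t]$ and $\mathbb E^{\mathbb Q}[1_F\,C^\eta_t\cdot Y^D_t]=0$. As $F$ and $\eta$ are arbitrary, Lemma 2.3 applied to $Y^D_t/(1+|Y^D_t|)$ gives $Y^D_t\perp L_t$. By right-continuity, $\Pi Y^D\equiv0$.

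▷ *Conclusion.* Since $L$ decreases, $\Pi Y^D_-=\Pi\Pi_-Y^D_-=0$. Thus $\Delta\Pi\,Y^D_-=0$, and integration by parts yields
$$\Pi\circ Y^D=\Pi Y^D-\int(d\Pi)\,Y^D_-=0.$$
Now $X-B=\Pi(X-B)$ and $\Pi$ is symmetric, so
$$(X-B)\circ Y^D=(X-B)\circ(\Pi\circ Y^D)=0.$$
By (3.2), this is the required orthogonality. ∎

*Proof of Theorem 3.2.* Clearly (iv) implies (i).

▷ *(i)⇒(ii).* Let $\mathbb Q'$ be completing. Then $X=B^{\mathbb Q'}$ is a formal price. Put $U=(S,X)$, and let $Y$ be a bounded $\mathbb Q$-martingale, null at zero and orthogonal to the martingale part of $U$. By (F3), $[U,Y]$ is a $\mathbb Q$-local martingale. Decomposing $Y$ under $\mathbb Q'$ gives $Y=\int\phi\,dU+D$, with $D$ predictable of finite variation. For every $j$,
$$\int1_{\{|\phi|\le j\}}d[Y]=\int1_{\{|\phi|\le j\}}\phi\,d[U,Y]+\int1_{\{|\phi|\le j\}}d[D,Y]$$
is an increasing $\mathbb Q$-local martingale, hence zero. So $Y=0$, and $X$ spans by (F1).

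▷ *(ii)⇒(iii).* The martingale part of $(S,X)$ is locally bounded. Integrating a suitable strictly positive predictable process against it gives a bounded martingale with the representation property.

Take any such $M$. Apply Lemma 3.1(a) to $X-B=\Pi(X-B)$, noting that $\Pi\langle b\rangle=0$. This gives $(1,S,X)[x]\in\mathcal P_x$ and $(1,S,X)\langle b\rangle\in\mathcal P_b$. By (3.1) these vectors are independent, which implies Hall's condition.

▷ *(iii)⇒(ii).* For $\ell_0\in\mathbb R^m$ and $\ell\in\mathbb R^{m\times n}$, consider the formal price $X=B+\Pi(\ell_0+\ell M)$. Put $\Lambda(s,y)=s(\ell_0+\ell M_-)+\ell y$. By Lemma 3.1(a),
$$X[x]=B[x]+\Pi[x]\Lambda(1,x),\qquad X\langle b\rangle=B\langle b\rangle+\Pi_-\Lambda(0,b).$$
At a fixed $(\omega,t)$, the map $\Lambda$ runs through all linear maps $\mathbb R^{1+n}\to\mathbb R^m$ as $(\ell_0,\ell)$ varies. By Lemma 3.1(b), we can therefore obtain any selection of one vector from each of the sets $\mathcal P_x,\mathcal P_b$. By (F4), some selection is independent. Lemma A.1(b) and (3.1) show that $X$ spans for almost every $(\ell_0,\ell)$.

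▷ *(ii)⇒(iv).* The map $\eta\mapsto\Sigma(U^\eta)$ is linear. It is continuous from $\mathcal N$ to convergence in $\mu$-measure, as one sees by localizing $S$ and using the Itô isometry. By Lemma A.1(c), the sets
$$\mathcal O_j=\{\eta\in\mathcal N:\ \mu(\operatorname{rank}\Sigma(U^\eta)<r)<1/j\}$$
are open. By Proposition 3.3 and (3.1), $\mathcal W$ contains a matrix of rank $r$ a.e., so they are dense by Lemma A.1(b). They are invariant under scaling, so $\mathcal D\cap\bigcap_j\mathcal O_j$ is a dense $G_\delta$ in $\mathcal D$.

Take $\eta$ in this set. Let $Y$ be a bounded process, null at zero, such that $Y(1,S,B^{\eta\mathbb Q})$ is an $\eta\mathbb Q$-local martingale. Then $YU^\eta$ is a $\mathbb Q$-local martingale. Write $Y=\int y\cdot dM+D$, and let $u$ be the integrand of $U^\eta$. The drift of $YU^\eta$ vanishes:
$$U^\eta_-\,dD+ucy\,dA=0.$$
The first component shows that $dD=a\,dA$ for some predictable $a$. Hence $(a,y)\in\ker\Sigma(U^\eta)$. As the rank is $r$, this kernel is $\{0\}\times\ker c$. So $Y=0$, and $\eta\mathbb Q$ is completing by (F1). ∎

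### 3.3 The Brownian case and the case without stock

**Corollary 3.4.** *Let Assumption 2.1 hold, let the filtration be generated by an $n$-dimensional Brownian motion, and let $\sigma$ be the volatility matrix of $S$. A completing measure exists if and only if*
$$\dim L_t\ge n-\operatorname{rank}\sigma_t\qquad\mathbb P\otimes dt\text{-a.e.}$$

*Proof.* Let $\kappa$ be the volatility of $B$. For rational $q$, apply Lemma 2.3(c) to the columns of $I-\Pi_q$. It shows that $\kappa_t(\ker\sigma_t)\subset L_q$ for a.e. $t>q$. Hence $\kappa_t(\ker\sigma_t)\subset L_{t-}$ a.e.

The only possible jump is $0$. An independent selection therefore exists exactly when $\kappa+y$ is injective on $\ker\sigma$ for some linear map $y:\mathbb R^n\to L_-$. By the inclusion above, this means $\dim L_-\ge\dim\ker\sigma$. ∎

**Remark 3.5 (The Kramkov–Pulido alternative).** If $k=0$, Lemma 2.3(c) shows that $B_t+L_t$ is the affine hull of the conditional support of $H^D$ given $\mathcal F_t$. So Theorem 3.2 decides the alternative of [KP] for bounded payoffs.

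It also does so for unbounded $\psi\in\mathbb R^m_+$. Put $\beta=1+\sum_i\psi^i$, and for $\mathbb Q$ under which $\psi$ is integrable let $\tilde{\mathbb Q}$ be proportional to $\beta\mathbb Q$. The vectors $\frac{d\mathbb Q}{d\mathbb P}(1,\psi)$ and $\frac{d\tilde{\mathbb Q}}{d\mathbb P}(1,\psi/\beta)$ are invertible linear images of each other. By (F1), $\mathbb Q$ is completing for $\psi$ exactly when $\tilde{\mathbb Q}$ is completing for the bounded payoff $\psi/\beta$.

**Remark 3.6 (Expected utility).** Let $k=0$ and let (iii) hold. Consider an Arrow–Debreu equilibrium for bounded terminal endowments $H^a$, with pricing measure $\mathbb Q$ and consumptions $x^a$ such that $u_a'(x^a)$ is proportional to $d\mathbb Q/d\mathbb P$. Suppose that $u_a'$ is positive, continuous and strictly decreasing on an open interval, and that $x^a$ stays in a compact subset of it. Choose $\eta$ close to $1$ with $\eta\mathbb Q$ completing, and put
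$$\hat x^a=(u_a')^{-1}(\eta\,u_a'(x^a)),\qquad\hat H^a=\hat x^a+H^a-x^a-\mathbb E^{\eta\mathbb Q}[H^a-x^a].$$
Then $\hat H$ is uniformly close to $H$, and $(\eta\mathbb Q,\hat x)$ is an Arrow–Debreu equilibrium for $\hat H$. Its net trades can be replicated with the derivatives.

## 4 The equilibrium market price of external risk

From now on, in Sections 4 and 5, Assumption 2.4 is in force. Since $L$ decreases, the condition of Corollary 3.4 reads
$$\dim L_t\ge d\quad\text{a.s. for every }t<T.\tag{C}$$

### 4.1 The representative agent

This subsection is the aggregation argument of [BLR] in dual form. Put
$$w^a=\frac1{1+\tilde\lambda^a},\qquad\delta=1-\sum_a(1-w^a),\qquad H^w=\sum_aw^aH^a,\qquad f^w=\sum_aw^af^a.$$
We have $1-w^a\le1/N$, with strict inequality for some $a$, so $\delta>0$. Define
$$G(t,z)=\sup_{y\in\mathbb R^d}\{-z^S\theta^S_t-z^R\cdot y-f^w(t,\theta^S_t,y)\}.$$
This driver is $C^1$ and of quadratic growth, and its gradient grows at most linearly. It is the sum of $-z^S\theta^S_t$ and a strictly convex function of $z^R$. By (F5), the BSDE
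$$-dY=G(t,Z)\,dt-Z\cdot dW,\qquad Y_T=-H^w\tag{4.1}$$
has a solution with $Y$ bounded and $Z\in\mathcal H_{\rm BMO}$. We call $\theta=-\nabla G(\cdot,Z)$ the *candidate* market price of risk.

Let $(Y',Z')$ be such a solution for another aggregate endowment $H'$. Put
$$\gamma=G(Z')-G(Z)-\nabla G(Z)\cdot(Z'-Z).$$
Then $\gamma\ge0$, with equality exactly where $Z'^R=Z^R$. Moreover $d(Y'-Y)=-\gamma\,dt+(Z'-Z)\cdot dW^\theta$. So for every stopping time $\tau$,
$$Y'_\tau-Y_\tau=\mathbb E^\theta\Big[H^w-H'+\int_\tau^T\gamma\,ds\,\Big|\,\mathcal F_\tau\Big].\tag{4.2}$$
Exchanging the two solutions gives $\|Y'-Y\|_\infty\le\|H'-H^w\|_\infty$. In particular the solution is unique.

For any market price of risk $\theta$, the linear BSDE
$$d\tilde Y^a=f^a(t,\theta)\,dt+\tilde Z^a\cdot dW^\theta,\qquad\tilde Y^a_T=-H^a$$
has a unique solution with $\tilde Y^a$ bounded and $\tilde Z^a\in\mathcal H_{\rm BMO}$. Put
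$$\zeta^a=\tilde Z^a+\nabla f^a(t,\theta),\qquad v^a=w^a\zeta^a+\frac{1-w^a}{\delta}\sum_bw^b\zeta^b.\tag{4.3}$$

**Proposition 4.1.** *An economy has a complete equilibrium if and only if its candidate measure $\mathbb P^\theta$ is completing. In every complete equilibrium the market price of risk is the candidate, the exposures are given by (4.3), and the risks are $\tilde Y^a_0$. At the candidate, $v^{a,R}=w^a\zeta^{a,R}$.*

*Proof.* ▷ *Best responses.* Let $\mathbb P^\theta$ be completing. Whatever the others do, agent $a$ can reach exactly the positions
$$\xi=H^a+\int_0^T(\zeta^a+e)\cdot dW^\theta,\qquad e\in\mathcal H_{\rm BMO}.$$
For $\vartheta\in\mathcal H_{\rm BMO}$,
$$\mathbb E^\vartheta\Big[-\xi-\int_0^T f^a(\vartheta)\,dt\Big]=\tilde Y^a_0+\mathbb E^\vartheta\int_0^T\big[f^a(\theta)-f^a(\vartheta)+(\nabla f^a(\theta)+e)\cdot(\vartheta-\theta)\big]dt.$$
If $e=0$, convexity gives $\rho^a(\xi)=\tilde Y^a_0$. Otherwise choose $\vartheta\in\mathcal H_{\rm BMO}$ with $\nabla f^a(\vartheta)=\nabla f^a(\theta)+e$. The integrand is then non-negative, and positive where $e\neq0$. So $e=0$ is the unique optimum.

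The Nash conditions are therefore $v^a-\tilde\lambda^a\sum_{b\ne a}v^b=\zeta^a$. Their unique solution is (4.3), and it satisfies $\delta\sum_av^a=\sum_aw^a\zeta^a$.

▷ *Market clearing.* Clearing implies $\sum_av^{a,R}=0$. Conversely, if this sum vanishes, the positions $\pi^{a,2}=\kappa^R(\kappa^{R\top}\kappa^R)^{-1}v^{a,R}$ clear the market.

Put $(\hat Y,\hat Z)=\sum_aw^a(\tilde Y^a,\tilde Z^a)$. Clearing is thus equivalent to $\hat Z^R=-\nabla_yf^w(t,\theta)$. This says that $\theta^R$ attains the supremum defining $G(t,\hat Z)$. In that case $(\hat Y,\hat Z)$ solves (4.1), and $\theta$ is the candidate.

Conversely, at the candidate, $(Y,Z)$ solves the same linear BSDE as $(\hat Y,\hat Z)$. So $\hat Z=Z$, and $\sum_aw^a\zeta^{a,R}=0$. ∎

From here on $\theta$, $B$, $\kappa$, $\tilde Y^a$ and $v^a$ refer to the candidate. They are defined for every economy, and the first three depend only on $H^w$.

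**Lemma 4.2 (Stability).** *If $H_n\to H$ in $(L^\infty)^N$, then $\kappa_n\to\kappa$ and $v^a_n\to v^a$ in $\mathbb P\otimes dt$-measure. Also $\tilde Y^a_{n,0}\to\tilde Y^a_0$, and $B_{n,\tau}\to B_\tau$ in probability for every stopping time $\tau$.*

*Proof.* We know that $Y_n\to Y$ uniformly and that $(Z_n)$ is bounded in $\mathcal H_{\rm BMO}$. Itô's formula for $(Y_n-Y)^2$ gives $Z_n\to Z$ in $L^2(\mathbb P\otimes dt)$. Since $\nabla G$ is continuous with linear growth, also $\theta_n\to\theta$ in $L^2(\mathbb P\otimes dt)$. By (F5), $\int_0^T|\theta_n-\theta|^2dt\to0$ in every $L^p(\mathbb P^\theta)$.

Let $\xi_n$ be either $H^D$ or $-H^a_n-\int_0^Tf^a(\theta_n)\,dt$. Write $\xi_n=x_n+\int_0^T K_n\,dW^{\theta_n}$, and similarly for the limit. The $K_n$ are bounded in $\mathcal H_{\rm BMO}$, by (F5) and Itô's formula for $|B_n|^2$ or $|\tilde Y^a_n|^2$. Therefore
$$x_n-x+\int_0^T(K_n-K)\,dW^\theta=\xi_n-\xi-\int_0^TK_n(\theta_n-\theta)\,dt\longrightarrow0\quad\text{in }L^2(\mathbb P^\theta).$$
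So $x_n\to x$, and $K_n\to K$ in $L^2(\mathbb P^\theta\otimes dt)$. All the claims follow. ∎

### 4.2 Steering the price

For entropic agents, [BLR] show that the price falls when the supply of the derivative rises. We use a conditional, multi-dimensional form of this effect. For $q<T$, put
$$T_q=\inf\{t>q:L_t\ne L_q\}.$$
Under (C) we have $q<T_q\le T$.

**Lemma 4.3.** *Assume (C), and fix an economy, $q<T$ and $\varepsilon>0$. There is a bounded continuous adapted process $\varrho$ on $[q,T]$, positive on $[q,T_q)$ and null at $T$, with the following property.*

*Let $\tau\ge q$ be a stopping time. Let $K$ be a predictable $m\times(1+d)$ matrix that vanishes outside $(q,\tau]$ and has columns in $L_q$. Suppose that $\int K\,dW^\theta$ is bounded and that $\zeta=\int_q^\tau K\,dW^\theta$ satisfies $|\zeta|<\varrho_\tau$. Then there is $H'$ with $\|H'-H^w\|_\infty\le2\varepsilon\|H^D\|_\infty$ whose candidate satisfies*
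$$\kappa'=\kappa+K\quad\text{on }[0,\tau].$$

*Proof.* For $x\in\mathbb R^m$, let $(Y(x),Z(x))$ solve (4.1) for the endowment $H^w+x\cdot H^D$. By the Lipschitz bound after (4.2), $Y_t(x)$ has a jointly continuous version. If $\chi$ is bounded and $\mathcal F_\tau$-measurable, then $Y(\chi)$ agrees on $[\tau,T]$ with the solution for $H^w+\chi\cdot H^D$. This holds for simple $\chi$ by uniqueness, and in general by approximation. Write $B(\chi)$ for the corresponding candidate price.

▷ *The radius.* Define
$$\Gamma_t(x)=Y_t(x)-Y_t+x\cdot B_t,\qquad\varrho_t=\varepsilon^{-1}\min\{\Gamma_t(x):x\in L_q,\ |x|=\varepsilon\}.$$
By (4.2), $\Gamma_t(x)=\mathbb E^\theta[\int_t^T\gamma\,ds|\mathcal F_t]$ is a non-negative supermartingale. Its integrand is $Z(x)-Z+\kappa^\top x$. As an infimum of such processes, $\varrho$ is a non-negative supermartingale on $[q,T]$. It is continuous, bounded and null at $T$.

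Fix a rational $t\geq q$ and an $\mathcal F_t$-measurable minimizer $x$. On $\{\varrho_t=0\}$, both $\gamma$ and $\Gamma(x)$ vanish after $t$. Hence $Z(x)^R=Z^R$ and $x^\top\kappa^R=0$ there. By Lemma 2.3, $x\perp L_t$ on this event, so $L_t\neq L_q$. Thus $\varrho$ is positive at the rational times of $[q,T_q)$. A non-negative supermartingale is absorbed at zero, so $\varrho$ is positive on the whole interval.

▷ *The supply.* Let $\chi$ be an $\mathcal F_\tau$-measurable minimizer of $\Gamma_\tau(x)+x\cdot\zeta$ over $\{x\in L_q:|x|\le\varepsilon\}$. This function is zero at the origin and positive on $|x|=\varepsilon$, so $|\chi|<\varepsilon$.

Take an $\mathcal F_\tau$-measurable $h\in L_q$ with $|h|\le\varepsilon-|\chi|$, and $s\in(0,1]$. Minimality gives the first inequality below, and (4.2) gives the second:
$$s\,h\cdot(B_\tau+\zeta)\ \ge\ Y_\tau(\chi)-Y_\tau(\chi+sh)\ \ge\ s\,h\cdot B_\tau(\chi+sh).$$
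Divide by $s$, let $s\downarrow0$ using Lemma 4.2, and repeat with $-h$. We find $B_\tau+\zeta-B_\tau(\chi)\perp L_q$. This vector also lies in $L_q$, so $B_\tau(\chi)=B_\tau+\zeta$.

▷ *The new endowment.* Put
$$H'=H^w+\chi\cdot H^D+Y_\tau(\chi)-Y_\tau.$$
It satisfies the stated bound. Its solution of (4.1) equals $Y$ up to $\tau$, and equals $Y(\chi)-Y_\tau(\chi)+Y_\tau$ afterwards. So $\theta'=\theta$ on $[0,\tau]$ and $B'_\tau=B_\tau+\zeta$. Taking conditional expectations under $\mathbb P^\theta$ gives $\kappa'=\kappa+K$ on $[0,\tau]$. ∎

Any change of $H^w$ can be produced by changing the endowment of one agent.

### 4.3 Generic completeness of the equilibrium

**Theorem 4.4.** *Let Assumptions 2.1 and 2.4 hold.*

- *(a) If (C) fails, no economy has a complete equilibrium.*
- *(b) If (C) holds, the economies with a complete equilibrium form a dense $G_\delta$ in $(L^\infty)^N$. For each of them, all complete equilibria have the same market price of risk and the same gains.*

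*Proof.* Part (a) follows from Corollary 3.4, and uniqueness from Proposition 4.1. Assume (C). For rational $q<T$ and $j\ge1$, let $\mathcal O_{q,j}$ be the set of economies with
$$(\mathbb P\otimes dt)\big(q<t<T_q,\ \operatorname{rank}\kappa^R_t<d\big)<1/j.$$
The intervals $(q,T_q)$ cover all but finitely many times. By Proposition 4.1, the set in (b) is therefore $\bigcap_{q,j}\mathcal O_{q,j}$. Each $\mathcal O_{q,j}$ is open by Lemmas 4.2 and A.1(c). It remains to prove density.

Fix an economy and $\varepsilon>0$, and take $\varrho$ from Lemma 4.3. By (C), there is an $\mathcal F_q$-measurable $m\times d$ matrix $E$ with orthonormal columns in $L_q$. For $n\ge2$ let
$$\tau_n=\inf\{t\ge q:\ \varrho_t\le\varrho_q/n\ \text{ or }\ |W^{\theta,R}_t-W^{\theta,R}_q|\ge n\}.$$
Then $\lim_n\tau_n\ge T_q$. Choose $n$ with $\mathbb E[(T_q-\tau_n)^+]<1/j$.

For $0<x<n^{-2}$, the matrix $K=x\varrho_q(0,E)1_{(q,\tau_n]}$ gives $|\zeta|<\varrho_q/n\le\varrho_{\tau_n}$. Lemma 4.3 yields a nearby economy with
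$$\kappa'^R=\kappa^R+x\varrho_qE\quad\text{on }(q,\tau_n].$$
At each $(\omega,t)$ this matrix has rank $d$ for all but finitely many $x$. By Fubini's theorem, the new economy lies in $\mathcal O_{q,j}$ for almost every $x$. ∎

## 5 Further results: fragility of the completed market

Condition (C) does not involve the agents. One may hope that a well-chosen family of derivatives works for all of them, or at least keeps their positions moderate. Both hopes fail.

**Theorem 5.1.** *Let Assumptions 2.1 and 2.4 and condition (C) hold.*

- *(a) The economies without a complete equilibrium are dense in $(L^\infty)^N$.*
- *(b) For a generic economy, every complete equilibrium satisfies, almost surely,*
$$\int_s^t|\pi^{a,2}_u|^p\,du=\infty\qquad\text{for all agents }a,\text{ all }0\le s<t\le T\text{ and all }p>0.$$
- *(c) If $m=d$, the same holds for the stock positions $\pi^{a,1}$.*

*The equilibrium risks are nevertheless continuous functions of the endowments.*

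*Proof.* The last claim is part of Lemma 4.2. Fix rationals $q<q'<T$, an economy and $\varepsilon>0$.

▷ *Freezing the price.* Let $K^0=(0,-\kappa^R)$. After time $q$ its columns lie in $L_q$, by Lemma 2.3. Put
$$\tau=q'\wedge\inf\Big\{t\ge q:\ \varrho_t\le\varrho_q/2\ \text{ or }\ \Big|\int_q^tK^0dW^\theta\Big|\ge\varrho_q/4\Big\}.$$
Then $\tau>q$ a.s. Lemma 4.3 with $K=K^01_{(q,\tau]}$ gives a nearby economy in which $\kappa^R=0$ on $(q,\tau]$. This proves (a).

▷ *Derivative positions.* Let $v^{a,1}$ and $\kappa^1$ be the component and the column that belong to the first external factor $W^{R,1}$. In a complete equilibrium $v^{a,1}=\pi^{a,2}\cdot\kappa^1$. Hence
$$\int_q^{q'}|\pi^{a,2}|^pdt\ \ge\ \Phi(H):=\int_q^{q'}\big(|v^{a,1}|/|\kappa^1|\big)^pdt,$$
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The quotient is lower semicontinuous. By Lemma 4.2 and Fatou's lemma, the set
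$$\{H:\ \mathbb P(\Phi(H)>j)>1-1/j\}$$
is open for each $j$.

To see that it is dense, first freeze the price as above. In the resulting economy let $F=\arctan W^{\theta,R,1}_T$. Add $xF/w^a$ to $H^a$, and subtract $xF/w^b$ from another agent's endowment. This leaves $H^w$, $\theta$ and $\kappa$ unchanged. By (4.3), it changes $v^{a,1}$ by $-x$ times the $W^{\theta,R,1}$-integrand of $F$, which is strictly positive. So for almost every $x$ we have $v^{a,1}\neq0$ a.e., and then $\Phi=\infty$ a.s.

Intersecting over $a$, $q$, $q'$, $j$ and $p\in\{1,\frac12,\frac13,\dots\}$ proves (b).

▷ *Stock positions.* If $m=d$, then $L_q=\mathbb R^d$. Row operations give
$$\det\begin{pmatrix}v^{a\top}\\ \kappa\end{pmatrix}=\pi^{a,1}\sigma^SS\,\det\kappa^R.$$
In the freezing step, take instead $K^0=\kappa^*-\kappa$, where $\kappa^{*S}=e_1$ and $\kappa^{*R}=(0,e_2,\dots,e_d)$. In the new economy, on $(q,\tau]$, we have $\det\kappa^R=0$, while the determinant on the left equals $\pm v^{a,1}$. Repeat the previous step with the quotient of these two determinants. Since $\sigma^SS$ has bounded paths, (c) follows. ∎

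The gains remain well defined because the large positions offset each other. Without the derivatives this cannot happen: admissibility then makes $\pi^{a,1}\sigma^SS$ square-integrable in time.

## 6 Study of particular models

In the model of Section 2.2, suppose that $H^D$ is a functional of $W^R$ alone. Under $\mathbb P^{(\theta^S,0)}$ its price has $\kappa^S=0$. By Lemma 2.3, $L_t$ is then parallel to the affine hull of the conditional support of $H^D$.

**Example 6.1 (One factor, one derivative).** Let $m=d=1$. Condition (C) says that, almost surely, the arbitrage-free prices do not collapse to a single point before maturity. It holds for $h(W^R_T)$ and for $h(\int_0^TW^R_s\,ds)$ whenever $h$ is bounded, measurable and not a.e. constant. No smoothness or monotonicity is needed. It fails for a knock-out option, which therefore completes the market in no economy.

**Example 6.2 (Options on a single factor).** Let $H^D$ consist of $d$ digital options $1_{\{W^{R,1}_T>K_i\}}$ with distinct strikes. Before $T$ the conditional support consists of $d+1$ affinely independent points, so (C) holds. For generic endowments these options complete the market for all $d$ factors, although their payoffs ignore $d-1$ of them. The other factors enter their prices through the equilibrium risk premium.

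**Example 6.3 (With jumps, counting is not enough).** There is no stock. At an exponential time $\tau$ one of two equally likely perils strikes, and nothing else is ever observed. The derivatives pay $h_j(\tau)$ if peril $j$ strikes by time $T$, and $h_0$ otherwise.

Before $\tau$ there are three shocks, with sets $\{1\}\times(B_-+L_-)$, $\{(1,h_1(t))\}$ and $\{(1,h_2(t))\}$. Hall's condition says that, for a.e. $t$ before $\tau$,
$$\dim L_{t-}\ge2\qquad\text{and}\qquad h_1(t)\ne h_2(t).$$
For $h_1(t)=h_2(t)=(t,t^2)$, the dimension equals the number of perils, yet no measure is completing.

## 7 Conclusion

Whether given bounded derivatives can complete a market is decided by a local condition on their arbitrage-free prices. When it holds, generic pricing measures complete the market in any filtration, and generic endowments do so in the Brownian equilibrium model. In that model "generic" cannot be replaced by "all". Completeness and stable risk figures also give no control over the size of positions.

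Our genericity statements are in the sense of Baire category and allow path-dependent perturbations. They do not decide a specified Markovian economy, where the methods recalled in the introduction remain necessary. We have also not studied equilibria that leave the market incomplete.

## A Stochastic analysis: notation and base results

The space $\mathcal H_{\rm BMO}$ consists of the predictable $Z$ for which $\mathbb E[\int_\tau^T|Z|^2dt\,|\,\mathcal F_\tau]$ is bounded uniformly over stopping times $\tau$. We use the following results.

**(F1)** (Jacod–Yor, see [J, Ch. XI].) If $\mathcal F_0$ is trivial, a vector local martingale $U$ has the representation property if and only if every bounded martingale $Y$ with $Y_0=0$ and $YU$ a local martingale is zero.

**(F2)** Let $S$ be a vector local martingale. The terminal values of the uniformly integrable martingales $\int\phi\,dS$ form a closed subspace of $L^1$ (Yor, see [DS]). A bounded integral $\int\phi\,dS$ is a martingale [AS].

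**(F3)** (Yoeurp, see [JS, I.4.49].) If $D$ is predictable of finite variation and $Y$ is a local martingale, then $[D,Y]=\int\Delta D\,dY$ is a local martingale.

**(F4)** [R] Finitely many subsets of a finite-dimensional vector space admit linearly independent representatives if and only if any $j$ of them span a space of dimension at least $j$.

**(F5)** [Ka] For $\vartheta\in\mathcal H_{\rm BMO}$, the exponential $\mathcal E(-\int\vartheta\cdot dW)$ is a martingale in $L^p$ for some $p>1$. The BMO norms under $\mathbb P$ and $\mathbb P^\vartheta$ are equivalent, and $\int_0^T|\vartheta|^2dt$ has moments of all orders. The constants depend only on the norm of $\vartheta$.

Moreover [Ko, HIM], let a predictable driver be continuous in $z$ and bounded by $C(1+|z|^2)$. For a bounded terminal value, the BSDE has a solution with $Y$ bounded and $Z\in\mathcal H_{\rm BMO}$. The bounds depend only on $C$, $T$ and the norm of the terminal value.

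**Lemma A.1.** *Let $\mu$ be a finite measure and $\mathcal V$ a family of measurable matrix-valued functions.*

- *(a) There is a countable subfamily whose span $\mathcal W$, taken point by point, contains each member of $\mathcal V$ a.e. We call $\mathcal W$ the pointwise span. A measurable $u$ lies in $\mathcal W$ a.e. if every bounded measurable function that is a.e. orthogonal to each member of $\mathcal V$ is a.e. orthogonal to $u$.*
- *(b) Let $\mathcal V=\{v_\eta\}$ be a linear image of a normed space. Let $J$ be measurable and $r^*=\max_{v\in\mathcal W}\operatorname{rank}(J+v)$. For each $\varepsilon>0$ there is $\eta$ with $\|\eta\|<\varepsilon$ and $\mu(\operatorname{rank}(J+v_\eta)<r^*)<\varepsilon$. If the space is finite-dimensional, this measure is zero for almost every $\eta$.*
- *(c) If $v_n\to v$ in measure and $r$ is measurable, then $\limsup_n\mu(\operatorname{rank}v_n<r)\le\mu(\operatorname{rank}v<r)$.*

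*Proof.* (a) Choose a countable subfamily that maximizes $\int\dim\mathcal W\,d\mu$. For the second claim, test with the normalized component of $u$ orthogonal to $\mathcal W$.

(b) Finitely many $v_{\eta_i}$ span $\mathcal W$ outside a set of measure less than $\varepsilon$. In the finite-dimensional case a basis spans it a.e. At every point where they span, some minor of order $r^*$ of $J+\sum_ix_iv_{\eta_i}$ is a non-zero polynomial in $x$. Apply Fubini's theorem.

(c) Pass to a.e. convergent subsequences, and use the lower semicontinuity of the rank and Fatou's lemma. ∎
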